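\documentclass{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill $\Box$\medskip}

\title{Tight Bounds for Ensemble Pruning in the Dataset-Level Geometric Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensemble pruning selects a few classifiers from a large pool. In the geometric framework of Wu and Ding, classifiers are points, and the error of an ensemble is its Euclidean distance to an ideal point. Their pruning theorems state that finding the best $k$ classifiers is NP-hard, for majority voting and for weighted majority voting. We determine how close to the best an efficient algorithm can get. For majority voting, and for nonnegative weights of sum one, the approximation threshold is exactly $2$ in squared distance. More generally, $K$ efficiently chosen and weighted classifiers come within a factor $1+k/K$ of the best $k$, and for every fixed ratio $K/k$ any smaller constant is NP-hard to achieve. For arbitrary points, Maurey's sampling bound is optimal among efficient algorithms, including its constant. For unrestricted weights and condition number $\kappa$, matching the best $k$ classifiers is NP-hard even with $\Omega(k\kappa/\log^2\kappa)$ classifiers. This proves a conjecture of Axiotis and Sviridenko assuming only $\mathrm{P}\ne\mathrm{NP}$, where the earlier proof needed the Small-Set Expansion Hypothesis.
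\end{abstract}

\section{Introduction}

Combining classifiers is one of the most dependable ways to improve predictions, but every member of an ensemble costs time and memory. A subset can also be more accurate than the whole pool \citep{ZWT02}. For both reasons, many methods have been designed to prune an ensemble to a prescribed size.

\cite{WD21} studied this task geometrically. The scores of a classifier on a dataset form one point, the true labels form another, and performance is the distance between them. Their Theorem 2 expresses the performance of a given ensemble by a formula, and their Theorems 4 and 8 show that larger ensembles help. On the choice of the ensemble, their Theorems 3 and 7 state that the best subset of a given size is NP-hard to find, under majority voting and weighted majority voting respectively.

Hardness of exact optimisation says little about the quality that can be reached. It leaves the following questions open.

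\begin{enumerate}
\item How close to the best subset can an efficient method get under majority voting?
\item Does the answer change for weighted majority voting?
\item How much does it help to keep more classifiers than the best subset has?
\item What changes when weights may be negative?
\end{enumerate}

Our aim is to replace the two NP-hardness theorems by quantitative ones. The first three questions receive matching upper and lower bounds (Theorems 1--3). The fourth receives a lower bound within a squared logarithm of the known upper bound (Theorem 4).

Section 2 reviews earlier work. Section 3 recalls the framework and proves the results. Section 4 discusses them and returns to the four questions, and Section 5 concludes.

\section{Related work}

\cite{KV95} decomposed the squared error of an average into individual error and diversity. \cite{MG25} showed that the expected convex loss of an exchangeable ensemble does not increase with its size. \cite{CNCK04} selected members greedily, and \cite{ZBS06} used a semidefinite relaxation of a quadratic selection problem. \cite{EKP16} proved strong NP-hardness for several problems of choosing Euclidean vectors with a short sum.

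\cite{MS18} gave a general method for minimising convex functions of nonnegative loads. Applied to a cardinality constraint, it yields a factor $2+\varepsilon$ in squared distance for majority voting. Our Theorem 1 is a modest refinement of this. Their framework has fixed coefficients and does not optimise weights.

\cite{PG21} proved that the factor $2$ is optimal for the sum of squared loads in congestion games, using the partition systems of \cite{Fei98}. There every player takes exactly one strategy from a private list, with weight one. We use the same kind of gadget. Our analysis must also cover selections that take many classifiers from one list, exceed the budget, and carry arbitrary real weights.

With unrestricted weights, pruning is sparse least squares. \cite{Nat95} proved it NP-hard, and \cite{FKT15} proved strong inapproximability without control of the conditioning. \cite{YL26} gave rank-dependent guarantees for the ridge version. \cite{AS21} matched the best $k$-sparse error, up to an additive $\varepsilon$, with $O(k\kappa)$ nonzero weights, where $\kappa$ is the restricted condition number. Their Conjecture 27 says that $O(k\kappa^{1-\gamma})$ is impossible in polynomial time for every fixed $\gamma>0$. \cite{LMW26} proved this under a randomised form of the Small-Set Expansion Hypothesis.

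The arguments of \cite{WD21} relate pruning to the maximum diversity problem and count the candidate subsets. We do not rely on them, and our Theorem 3 gives complete reductions for both of their statements. To our knowledge, the guarantee for weighted voting, the matching lower bounds, and the removal of the Small-Set Expansion Hypothesis are new.

\section{Pruning in the geometric framework}

\begin{table}
\caption{Main symbols}
\begin{center}
\begin{tabular}{|ll|} \hline
Symbol & Meaning \\ \hline
$m,n,p$ & Numbers of classifiers, instances and classes \\
$S^i$, $O$ & Scores of classifier $i$, and the ideal point \\
$v^i$ & Error vector $S^i-O$ \\
$ed$ & Euclidean distance \\
$C_I$ & Centroid of the points $S^i$, $i\in I$ \\
$F(w)$ & Fused point $\sum_i w_iS^i$ \\
$k$, $K$ & Sizes of the benchmark ensemble and of the output \\ \hline
\end{tabular}
\end{center}
\end{table}

A dataset has $n$ instances and $p$ classes. Classifier $i$ gives a score to every instance and class, and these scores form a point $S^i\in[0,1]^{np}$. The true labels form the ideal point $O\in\{0,1\}^{np}$. All inputs are rational. Table 1 lists the notation.

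\head{Definition 1 (Best ensembles).} Weights are \emph{convex} if they are nonnegative and sum to one. They are \emph{$k$-sparse} if at most $k$ are nonzero. For $1\le k\le m$, put
\begin{align*}
M_k&=\min\{ed(C_I,O)^2: |I|=k\},\\
W_k&=\min\{ed(F(w),O)^2: w \text{ convex and $k$-sparse}\},\\
W_k^{\pm}&=\min\{ed(F(w),O)^2: w\in\mathbb{R}^m \text{ $k$-sparse}\}.
\end{align*}

Thus $W_k^\pm\le W_k\le M_k$. Approximation factors refer to squared distances. A factor $2$ here is a factor $\sqrt2$ in $ed$.

The ideal point is a corner of the cube of possible scores. This has a simple consequence, whose analogue is familiar in load balancing \citep{AE05}.

\head{Lemma 1.} For convex $w$, we have $ed(F(w),O)^2\ge\sum_i w_i^2\|v^i\|^2$.

Proof: All error vectors are nonnegative where $O$ is $0$ and nonpositive where $O$ is $1$. Hence $\langle v^i,v^j\rangle\ge0$. Expand $\|\sum_i w_iv^i\|^2$ and drop the cross terms. \done

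We also use the fact that rational convex quadratic programs can be solved exactly in polynomial time \citep{KTK80}.

\subsection{Majority voting}

We solve a continuous problem and round its solution to a subset. The rounding is the pivotal sampling of \cite{DT98}, which \cite{CR17} showed to be at least as efficient as sampling with replacement. We need a deterministic vector form of that fact.

\head{Lemma 2.} Let vectors $u_i$, numbers $c_i$ and masses $x_i\in[0,1]$ be rational, with $\sum_i x_i$ an integer. In polynomial time one can find $\xi_i\in\{0,1\}$ with $\sum_i\xi_i=\sum_i x_i$ and
\[
Q(\xi):=\Big\|\sum_i(\xi_i-x_i)u_i\Big\|^2+\sum_i c_i(\xi_i-x_i)\le\sum_i x_i\|u_i\|^2 .
\]

Proof: We use induction on the number of indices. If $x_i\in\{0,1\}$, set $\xi_i=x_i$ and delete $i$. If any indices remain, at least two do, say $1$ and $2$. We merge them into one.

Let $s=x_1+x_2$. In each case below, $J\in\{1,2\}$ is random with probabilities $P_1,P_2$, and
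\[
\bar u=\E u_J,\qquad \bar c=\E c_J,\qquad \sigma^2=\E\|u_J-\bar u\|^2=P_1P_2\|u_1-u_2\|^2 .
\]
We solve the merged problem by induction. Let $Q'$ be the value obtained, and $Z\in\{0,1\}$ the entry of the merged index.

If $s\le1$, take $P_j=x_j/s$. The merged index has mass $s$, vector $\bar u$ and number $\bar c+\sigma^2$. Set $\xi_J=Z$ and $\xi_{3-J}=0$. The two indices contribute the vector $Zu_J-s\bar u$, with mean $(Z-s)\bar u$ and variance $Z\sigma^2$. Hence $\E Q=Q'+s\sigma^2$. The bound holds for $\E Q$ because
\[
s\|\bar u\|^2+s\sigma^2=x_1\|u_1\|^2+x_2\|u_2\|^2 .
\]

If $s>1$, put $t=2-s$ and $P_j=(1-x_j)/t$. The merged index has mass $1-t$, vector $\bar u$ and number $\bar c-\sigma^2$. Set $\xi_J=Z$ and $\xi_{3-J}=1$. The contribution is $t\bar u-(1-Z)u_J$, with mean $(Z-1+t)\bar u$ and variance $(1-Z)\sigma^2$. Hence $\E Q=Q'+t\sigma^2$. Now $\|\bar u\|^2\le\|u_1\|^2+\|u_2\|^2$ and
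\[
\sigma^2=P_2\|u_1\|^2+P_1\|u_2\|^2-\|P_2u_1+P_1u_2\|^2 .
\]
Since $x_1=1-t+tP_2$ and $x_2=1-t+tP_1$, we get
\[
(1-t)\|\bar u\|^2+t\sigma^2\le x_1\|u_1\|^2+x_2\|u_2\|^2,
\]
and again the bound holds for $\E Q$.

In both cases take the better value of $J$. There is one recursive call per merge. If $D$ is a common denominator of the masses, each merge multiplies a common denominator of the vectors by an integer at most $D$, and one of the numbers $c_i$ by its square. All bit lengths therefore stay polynomial. \done

\head{Theorem 1.} Given $1\le K\le m$, a deterministic polynomial-time algorithm finds a set $I$ of exactly $K$ classifiers such that, for every $k$ with $K\le k\le m$,
\begin{equation}\label{eq:major}
ed(C_I,O)^2\le\Big(1+\frac{k-1}{K}\Big)M_k .
\end{equation}
For arbitrary points $S^i$ and $O$ with $ed(S^i,O)\le R$, the same algorithm gives
\begin{equation}\label{eq:additive}
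ed(C_I,O)^2\le M_k+\frac{R^2-M_k}{K}.
\end{equation}

Proof: Among convex weights with all $w_i\le1/K$, minimise
\[
\Psi(w)=\Big(1-\frac1K\Big)ed(F(w),O)^2+\frac1K\sum_i w_i\|v^i\|^2 .
\]
Let $w$ be a minimiser and $f=F(w)-O$. Apply Lemma 2 with $x_i=Kw_i$, $u_i=(v^i-f)/K$ and $c_i=2\langle f,u_i\rangle$, and let $I=\{i:\xi_i=1\}$. As $\sum_i x_iu_i=0$, we have $C_I-O=f+\sum_i(\xi_i-x_i)u_i$. Therefore
\[
ed(C_I,O)^2=\|f\|^2+Q(\xi)\le\|f\|^2+\frac1K\sum_i w_i\|v^i-f\|^2=\Psi(w).
\]
Equal weights on a best set of size $k$ are feasible. For them, $\sum_i w_i\|v^i\|^2$ is at most $kM_k$ by Lemma 1, which gives (\ref{eq:major}). For arbitrary points it is at most $R^2$, which gives (\ref{eq:additive}). \done

For $K=k$ the factor is $2-1/k$. If a classifier may vote more than once, both bounds also hold for $K>k$: make $K$ copies of every classifier and divide each benchmark weight equally among its copies.

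\subsection{Weighted majority voting}

The best weights may be very unequal, and then $\sum_i w_i\|v^i\|^2$ need not be bounded by $kW_k$. We therefore use Maurey's sampling argument \citep{Pis81} with importance weights. The sampled weights no longer sum to one, but some outcome can be normalised without loss.

\head{Theorem 2.} Given $1\le K\le m$ and $\varepsilon>0$, a deterministic polynomial-time algorithm finds convex $K$-sparse weights $w'$ such that, for every $k\le m$,
\[
ed(F(w'),O)^2\le\Big(1+\frac{k-1+\varepsilon}{K}\Big)W_k .
\]

Proof: If some $v^i=0$, output that classifier. Otherwise choose positive rationals $r_i$ with $\|v^i\|^2\le r_i^2\le(1+\varepsilon/m)\|v^i\|^2$. Among all convex weights, minimise
\begin{equation}\label{eq:phi}
\Big(1-\frac1K\Big)ed(F(w),O)^2+\frac1K\Big(\sum_i w_ir_i\Big)^2 .
\end{equation}
Let $w$ be a minimiser and $\Phi$ the minimum. If $w^*$ attains $W_k$, the Cauchy--Schwarz inequality and Lemma 1 give
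\[
\Big(\sum_i w_i^*r_i\Big)^2\le k\sum_i (w_i^*r_i)^2\le(k+\varepsilon)W_k .
\]
Hence $\Phi\le(1+(k-1+\varepsilon)/K)W_k$.

Put $\bar r=\sum_i w_ir_i$. Draw $i_1,\dots,i_K$ independently, taking $i$ with probability $w_ir_i/\bar r$, and set
\[
a_t=\frac{\bar r}{Kr_{i_t}},\qquad A=\sum_{t=1}^K a_t,\qquad Y=\sum_{t=1}^K a_tv^{i_t}.
\]
Then $A>0$ and $\E A=1$. Each summand of $Y$ has mean $(F(w)-O)/K$ and norm at most $\bar r/K$, so $\E\|Y\|^2\le\Phi$. Consequently
\[
\E\big[\|Y\|^2-\Phi\,(2A-1)\big]\le0 .
\]
Conditional expectations of this expression are computed exactly from the first two moments of one draw. Fixing the draws in turn, without increasing the conditional expectation, gives an outcome with
\[
\|Y\|^2\le\Phi\,(2A-1)\le\Phi A^2 .
\]
Give classifier $i_t$ weight $a_t/A$, adding the weights of repeated indices. The resulting error vector is $Y/A$. \done

The program (\ref{eq:phi}) does not involve $k$, so one output competes with benchmarks of all sizes. It also predicts the performance of the best ensemble of a given size.

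\head{Corollary 2.1.} Let $\Phi_K$ be the minimum of (\ref{eq:phi}) with $r_i=ed(S^i,O)$. Then
\[
W_K\le\Phi_K\le(2-1/K)\,W_K .
\]

Proof: Repeat the proof with $k=K$ and $\varepsilon=0$. Rationality was needed only for the running time. \done

\head{Example 1.} Suppose the error vectors are orthogonal and have length $R$. Then $W_K=R^2/K$ and $\Phi_K=(1-1/K)R^2/m+R^2/K$. The upper bound in Corollary 2.1 is attained at $m=K$, and the lower bound is approached as $m\to\infty$. \done

\subsection{A matching lower bound for both schemes}

A \emph{Label Cover} instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labelling gives labels from $\Sigma$ to $U$ and from $\Gamma$ to $V$. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The value of the instance is the largest fraction of edges satisfied by a labelling. We quote the standard consequence of the PCP and parallel repetition theorems \citep{ALMSS98,Raz98,Fei98}.

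\head{Lemma 3 (Label Cover).} There is a constant $c_0$ such that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $\delta$. This holds for biregular graphs with $|\Sigma|,|\Gamma|\le\delta^{-c_0}$.

\head{Definition 2 (Test system).} A test system of arity $q$ has $k$ variables, each with a finite set of labels, and a nonempty list of tests. A test $e$ names $q$ distinct variables $u(e,j)$, $j\in\mathbb{Z}_q$, together with maps $\pi_{e,j}$ from their labels to a set $\Gamma$. All variables occur in equally many tests. A labelling thus produces $q$ values in each test. The system is \emph{satisfiable} if some labelling makes the $q$ values equal in every test. It is \emph{$\delta$-sound} if, under every labelling, at most a fraction $\delta$ of the tests contain two equal values.

\medskip
The next lemma is known \citep{Fei98,Mos15}. We include its short proof.

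\head{Lemma 4.} For fixed $q\ge2$ and $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable from $\delta$-sound test systems of arity $q$.

Proof: Start from Lemma 3 with $\delta/q^2$. The variables are $U\times\mathbb{Z}_q$. For every $v\in V$ and every $q$-tuple of edges $e_j=(u_j,v)$, with repetition allowed, make a test with variables $(u_j,j)$ and maps $\pi_{e_j}$. Biregularity makes all variables occur equally often, and value $1$ gives a satisfiable system.

Now fix a labelling and positions $j\ne j'$. Let $P_{v,j}$ be the distribution of the value at position $j$ in a random test at $v$. The two positions agree with probability
\[
\E_v\sum_b P_{v,j}(b)P_{v,j'}(b)\le\E_v\max_b P_{v,j}(b).
\]
The right side is at most the Label Cover value, since we may label $U$ as its $j$th copy and each $v$ by a most likely $b$. Sum over pairs of positions. \done

The following lemma is the main step. The gadget is a pairwise independent version of Feige's partition system. Part (b) handles arbitrary weights, even if they concentrate on the few tests where agreement is possible.

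\head{Lemma 5.} Fix $\lambda>0$ and $\varepsilon\in(0,1)$. There are $q$ and $\delta$ with the following property. From a test system of arity $q$ with $k$ variables, one can construct in polynomial time a set $\Omega$ and functions $f_1,\dots,f_m:\Omega\to\{0,1\}$, each of mean $1/k$ under the uniform distribution, such that:
\begin{enumerate}
\item[(a)] if the system is satisfiable, some $k$ of the functions sum to $1$ everywhere;
\item[(b)] if it is $\delta$-sound, then for every $\lambda k$-sparse $w\in\mathbb{R}^m$ the function $y=\sum_i w_if_i$ satisfies
\[
\E y^2\ge\Big(1+\frac{1-\varepsilon}{\lambda}\Big)(\E y)^2 .
\]
\end{enumerate}

Proof: Choose an integer $q>1/\varepsilon$, and put
\[
\gamma=1-\frac1q,\qquad \beta=\frac{\lambda}{\lambda+1-\varepsilon}-\frac{\lambda}{\lambda+\gamma}>0,\qquad T=\Big\lceil\frac{2q\lambda}{\beta}\Big\rceil,\qquad \delta=\frac{\beta}{2T^2}.
\]

\emph{Construction.} Identify $\Gamma$ with a subset of $\{0,1\}^h$, where $h=\lceil\log_2|\Gamma|\rceil$. For $z\in\mathbb{Z}_q^{h+1}$ let $z(b)=z_0+\sum_{l=1}^h b_lz_l$. For uniform $z$ these values are uniform and pairwise independent. Indeed, if $b\ne b'$, then $z(b)-z(b')$ has a coefficient $\pm1$ and does not involve $z_0$.

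Let $\Omega$ consist of all pairs $(e,z)$ with $e$ a test. It has polynomial size because $q$ is fixed. For each variable $u$ and label $a$, define $f_{u,a}(e,z)=1$ exactly when
\[
u=u(e,j)\quad\text{and}\quad z(\pi_{e,j}(a))=j\qquad\text{for some } j .
\]
A variable occurs in a fraction $q/k$ of the tests, so $\E f_{u,a}=1/k$.

For (a), take the functions of a satisfying labelling. All positions of a test have the same value $b$, and exactly one position equals $z(b)$.

\emph{Bad tests.} For (b), let $L_u=\{a:w_{u,a}\ne0\}$, so that $\sum_u|L_u|\le\lambda k$. Call a test \emph{bad} if it contains a variable with $|L_u|>T$, or if labels from the lists of two different positions have the same image in $\Gamma$.

The first condition holds for at most a fraction $q\lambda/T\le\beta/2$ of the tests. Now choose a label uniformly and independently from every nonempty list. Each remaining bad test contains two equal values with probability at least $1/T^2$. By soundness, these tests form a fraction at most $T^2\delta=\beta/2$. So at most a fraction $\beta$ of the tests are bad.

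\emph{One test.} Put
\[
\mu_e=\E_z y(e,z),\qquad s_e=\E_z y(e,z)^2,\qquad \tau_e=\frac1q\sum_j|L_{u(e,j)}| .
\]
Then $\E_e\tau_e\le\lambda$. If $e$ is not bad, each image $b$ comes from a single position $j_b$. Collecting terms gives
\[
y(e,z)=\sum_{b\in B}c_b\,\mathbf{1}[z(b)=j_b],\qquad |B|\le q\tau_e ,
\]
for some reals $c_b$. Thus $\mu_e=q^{-1}\sum_b c_b$, and pairwise independence gives $s_e-\mu_e^2=(\gamma/q)\sum_b c_b^2$. By Cauchy--Schwarz, $\tau_e(s_e-\mu_e^2)\ge\gamma\mu_e^2$. Hence every test satisfies $\mu_e^2\le\alpha_es_e$, where $\alpha_e=1$ if $e$ is bad and $\alpha_e=\tau_e/(\tau_e+\gamma)$ otherwise.

\emph{All tests.} The function $\tau/(\tau+\gamma)$ is nonnegative, increasing and concave for $\tau\ge0$. Therefore
\[
\E_e\alpha_e\le\frac{\lambda}{\lambda+\gamma}+\beta=\frac{\lambda}{\lambda+1-\varepsilon}.
\]
Finally, $(\E y)^2\le(\E_e\sqrt{\alpha_es_e})^2\le(\E_e\alpha_e)\,\E y^2$, which proves (b). \done

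\head{Theorem 3.} Fix $\lambda>0$ and $0<\varepsilon<1/\lambda$. Given a dataset, an integer $k$ and a number $\theta>0$, it is NP-hard to distinguish these cases:
\begin{enumerate}
\item[(a)] $M_k\le\theta$;
\item[(b)] $ed(F(w),O)^2\ge(1+1/\lambda-\varepsilon)\,\theta$ for every $\lambda k$-sparse $w\in\mathbb{R}^m$.
\end{enumerate}
This holds with two classes, hard votes, equally accurate classifiers, and linearly independent points $S^i$.

Proof: Use Lemmas 4 and 5, with the factor in Lemma 5(b) equal to $\rho=1+1/\lambda-\varepsilon/2$. Let $c$ be a large integer constant. Duplicate all elements of $\Omega$ equally often, so that $N=|\Omega|\ge ck$.

Every classifier gives score $1$ to one class and $0$ to the other. There are three kinds of instances:
\begin{itemize}
\item each $\omega\in\Omega$, on which classifier $i$ is wrong exactly when $f_i(\omega)=1$;
\item for each $i$, a private instance on which only classifier $i$ is wrong;
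\item $2cN$ instances on which all classifiers are right.
\end{itemize}
Every classifier makes $N/k+1$ mistakes. The false-class scores of the private instances form an identity matrix, so the points are linearly independent.

Put $\theta=2(N+k)/k^2$. In the satisfiable case, take the $k$ classifiers of Lemma 5(a). Exactly one of them is wrong on each of $N+k$ instances, and none is wrong elsewhere. Their centroid has squared distance $\theta$.

In the sound case, let $w$ be $\lambda k$-sparse, $\sigma=\sum_i w_i$ and $y=\sum_i w_if_i$. On $\omega$, the fused scores are $y(\omega)$ for the false class and $\sigma-y(\omega)$ for the true class. Dropping the private instances gives
\[
\frac{ed(F(w),O)^2}{N}\ge\E y^2+\E(y-(\sigma-1))^2+2c(\sigma-1)^2 .
\]
We have $(y-d)^2+cd^2\ge cy^2/(c+1)$ for every real $d$, and $\E y^2\ge\rho\sigma^2/k^2$. With $A=\frac{(2c+1)\rho}{(c+1)k^2}\le2\rho$, the right side is therefore at least
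\[
A\sigma^2+c(\sigma-1)^2\ge\frac{Ac}{A+c}\ge\frac{Ac}{2\rho+c}.
\]
Since $\theta\le2N(1+1/c)/k^2$, we obtain
\[
\frac{ed(F(w),O)^2}{\theta}\ge\rho\cdot\frac{2c+1}{2c+2}\cdot\frac{c}{2\rho+c}\cdot\frac{c}{c+1}.
\]
This exceeds $\rho-\varepsilon/2$ once $c$ is large enough in terms of $\lambda$ and $\varepsilon$. \done

Case (a) uses plain majority voting, while case (b) rules out every weighting. With $\lambda=1$, none of $M_k$, $W_k$ and $W_k^\pm$ can be approximated within a constant below $2$ unless $\mathrm{P}=\mathrm{NP}$. With general $\lambda$, the factors of Theorems 1 and 2 are optimal as $k\to\infty$ and $K/k\to\lambda$.

\head{Corollary 3.1.} Under the randomised Gap Exponential Time Hypothesis, the cases of Theorem 3 cannot be distinguished in time $g(k)(mn)^{o(k)}$, for any function $g$.

Proof: \citet[Theorem 9]{Man20} proves under this hypothesis that, for fixed $q\ge2$ and $\delta>0$, satisfiable and $\delta$-sound test systems of size $N$ with $k$ variables cannot be distinguished in time $g(k)N^{o(k)}$. (His right vertices are our tests.) Our reduction takes polynomial time and preserves $k$. \done

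So beating the factor $2$ takes about as long as trying all subsets, up to a constant in the exponent.

\head{Corollary 3.2.} Fix $\lambda>0$ and $\varepsilon\in(0,1)$. For arbitrary Euclidean points $S^i$, all at the same distance $R>0$ from $O$, it is NP-hard to distinguish these cases:
\begin{enumerate}
\item[(a)] $O$ is the centroid of $k$ of the points;
\item[(b)] every affine combination of at most $\lambda k$ points has squared distance at least $(1-\varepsilon)R^2/(\lambda k)$ from $O$.
\end{enumerate}

Proof: In Lemma 5, take $S^i=f_i\in\mathbb{R}^\Omega$ and let $O$ be the constant vector $1/k$. Then $R^2=|\Omega|(k-1)/k^2\le|\Omega|/k$. An affine combination $y$ has mean $1/k$. In the sound case its squared distance to $O$ is $|\Omega|(\E y^2-1/k^2)\ge|\Omega|(1-\varepsilon)/(\lambda k^2)$. \done

\subsection{Weighted majority voting with unrestricted weights}

Wu and Ding allow all real weights, assume that the points are linearly independent, and compute the weights from the matrix $(\langle S^i,S^j\rangle)$. Lemma 1 is then unavailable, and the difficulty of pruning depends on how nearly dependent the points are.

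\head{Definition 3 (Condition number).} The condition number of linearly independent points $S^1,\dots,S^m$ is the ratio of the largest to the smallest eigenvalue of $(\langle S^i,S^j\rangle)$.

\medskip
We encode Label Cover by linear equations, as \cite{ABSS97} did. Those equations contain long sums, which make the condition number too large. We compute each sum along a binary tree of partial sums. This standard device bounds the operator norm by an absolute constant, and we show that it costs only a squared logarithm in the gap. A ridge term, also used by \cite{LMW26}, bounds the smallest eigenvalue.

\head{Theorem 4.} There are constants $C$ and $\lambda_0$ such that the following holds for every fixed integer $\lambda\ge\lambda_0$. Given a dataset whose points are linearly independent with condition number at most $C\lambda\log^2\lambda$, an integer $k$ and a number $\theta>0$, it is NP-hard to distinguish these cases:
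\begin{enumerate}
\item[(a)] $W_k^\pm\le\theta$;
\item[(b)] $ed(F(w),O)^2\ge2\theta$ for every $\lambda k$-sparse $w\in\mathbb{R}^m$.
\end{enumerate}

Proof: Take an instance from Lemma 3 with $\delta=\lambda^{-3}$ and $N$ edges. Identify $\Sigma$ and $\Gamma$ with subsets of $\{0,1\}^h$, where $h\ge2$ is even and $h=O(\log\lambda)$. Put
\[
\ell=2h+9,\qquad s=\lambda\ell,\qquad \eta=\frac{1}{\ell\lceil\sqrt{320\lambda}\,\rceil},\qquad \theta=\eta^2\ell N\le\frac{N}{320s},
\]
and $k=(2h+1)N+|U|+|V|\le\ell N$. Choose $\lambda_0$ so that $32\ell^2<\lambda$ for all $\lambda\ge\lambda_0$. Then $\delta<1/(32s^2)$.

\emph{Construction.} We first describe a least-squares problem. For each edge $e$, the prefixes of the concatenated strings $\pi_e(a)a$, $a\in\Sigma$, form a tree of depth $2h$. Every node has at most two children. Introduce a \emph{tree variable} $x_e(\nu)$ for each node $\nu$. Write $x_e[a]$ for the variable at the leaf $\pi_e(a)a$. If $b\in\Gamma$ is not a node, read $x_e(b)$ as $0$.

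Introduce also \emph{hub variables} $g_{u,a}$ for $u\in U$, $a\in\Sigma$, and $g_{v,b}$ for $v\in V$, $b\in\Gamma$. For each vertex $t$ let $d_t=\lceil\sqrt{\deg t}\,\rceil$. The vector $w$ lists all tree and hub variables. An edge $e=(u,v)$ has the following residuals:
\[
\begin{array}{lll}
\text{root:} & x_e(\emptyset)-1, & \\[2pt]
\text{sum:} & x_e(\nu)-\sum_{\nu'\text{ child of }\nu}x_e(\nu') & \text{for each internal node }\nu,\\[2pt]
\text{copy:} & x_e[a]-g_{u,a}/d_u & \text{for each }a\in\Sigma,\\[2pt]
 & x_e(b)-g_{v,b}/d_v & \text{for each }b\in\Gamma.
\end{array}
\]
Let $H(w)$ be the sum of their squares over all edges. Add a ridge residual $\eta w_i$ for each variable. The objective is $H(w)+\eta^2\|w\|^2$.

\emph{Realisation by classifiers.} Negate the hubs and the tree variables of odd depth, and then negate the sum and ridge residuals where necessary. All coefficients now lie in $[0,1]$. The target is $1$ for the $N$ root residuals and $0$ for all others. Take the columns as the points $S^i$ and the target as $O$. Each root residual is the true class of one instance. Distribute the other residuals among the instances as false classes, padding with zero rows. These changes preserve sparsity, objective values and the condition number, so we continue with the original signs.

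\emph{Condition number.} Leave out the ridge rows for the moment. Each tree variable occurs in at most three residuals, and each residual contains at most three tree variables, with coefficients $\pm1$. The tree columns therefore have operator norm at most $3$. The hub columns have disjoint supports and length at most $1$. Together the columns have squared operator norm at most $10$. With the ridge rows, all eigenvalues of $(\langle S^i,S^j\rangle)$ lie in $[\eta^2,10+\eta^2]$. The points are independent, and their condition number is at most $1+10/\eta^2=O(\lambda\log^2\lambda)$.

\emph{Value $1$.} Take a satisfying labelling. In each tree put $1$ on the path from the root to the chosen leaf. At each vertex $t$ set the hub of its label to $d_t$. Set all other variables to $0$. Then $w$ has $k$ nonzero entries and $H(w)=0$. Since $d_t^2\le4\deg t$, we have $\|w\|^2\le(2h+1)N+8N=\ell N$. This gives (a).

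\emph{Value at most $\delta$.} Let $w$ have at most $\lambda k\le sN$ nonzero entries. We show that $H(w)\ge N/(160s)$, which is at least $2\theta$. Suppose that $H(w)<N/(160s)$.

A hub at vertex $t$ is compared with $\deg t$ numbers, which we call its copies. Each tree variable is a copy of at most one hub. Call a hub \emph{active} if more than half of its copies are nonzero. Let $L_t$ be the set of labels with active hubs at $t$. Counting nonzero copies gives
\begin{equation}\label{eq:lists}
\sum_{(u,v)\in E}(|L_u|+|L_v|)\le2sN .
\end{equation}

Set every inactive hub to zero. This at most doubles $H$. To see this, let $x_1,\dots,x_D$ be the copies of an inactive hub, and let $c$ be its old value divided by $d_t$. At least half the copies vanish, so
\[
\sum_j x_j^2\le2\sum_{x_j\ne0}(x_j-c)^2+2\sum_{x_j\ne0}c^2\le2\sum_j(x_j-c)^2 .
\]
Now at most $N$ root residuals, $2sN$ sum residuals and $2sN$ copy residuals are nonzero, hence at most $5sN$ in all. By Cauchy--Schwarz, the sum of their absolute values is less than
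\begin{equation}\label{eq:l1}
\sqrt{5sN\cdot\frac{N}{80s}}=\frac N4 .
\end{equation}

Call $e=(u,v)$ \emph{consistent} if $\pi_e(a)\in L_v$ for some $a\in L_u$. For an inconsistent edge, add the sum residuals at all nodes of depth below $h$, and at all internal nodes with a prefix $b\in L_v$. The total telescopes to
\[
x_e(\emptyset)-\sum_{b\notin L_v}x_e(b)-\sum_{a:\,\pi_e(a)\in L_v}x_e[a].
\]
Every term in the last two sums is a copy of an inactive hub, and so equals its copy residual. Also, $x_e(\emptyset)$ is $1$ plus the root residual. Thus $1$ is a signed sum of distinct residuals of $e$. By (\ref{eq:l1}), fewer than $N/4$ edges are inconsistent.

By (\ref{eq:lists}), at most $N/4$ edges have $|L_u|+|L_v|>8s$. So at least half the edges are consistent and have $|L_u||L_v|\le16s^2$. Choosing labels uniformly and independently from the nonempty lists satisfies an expected fraction at least $1/(32s^2)>\delta$ of the edges. This contradiction proves (b). \done

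\head{Corollary 4.1.} Fix $B\ge1$ and $\gamma\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\varepsilon$ always finds $Bk\kappa^{1-\gamma}$-sparse weights with $ed(F(w),O)^2\le W_k^\pm+\varepsilon$. Here $\kappa$ may be the condition number, or its restriction to vectors of any given sparsity. Randomised algorithms are excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Proof: Restricted condition numbers are at most the full one. Choose $\lambda\ge\lambda_0$ with $B(C\lambda\log^2\lambda)^{1-\gamma}\le\lambda$. Run the algorithm on the datasets of Theorem 4 with $\varepsilon=\theta/2$, which is bounded below by a constant. Its error is at most $3\theta/2$ in case (a) and at least $2\theta$ in case (b). \done

This is the conjecture of \cite{AS21}. It holds already for least squares with coefficients in $[0,1]$ and a target in $\{0,1\}^{np}$.

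\section{Discussion}

\subsection{Classifier scores vs.\ arbitrary points}

The position of the ideal point decides what kind of guarantee is possible. With scores in $[0,1]$ and labels in $\{0,1\}$, errors cannot cancel under convex weights, and a constant factor is achievable.

For arbitrary points, as in regression, errors can cancel completely. Corollary 3.2 then excludes every finite factor. It also shows that the additive term $R^2/K$ in (\ref{eq:additive}), which is Maurey's bound, cannot be multiplied by any constant below $1$. This is so even when a perfect ensemble of size $K$ is promised.

\subsection{The size of the pruned ensemble}

Suppose we want to come within a factor $1+\varepsilon$ of the best $k$ classifiers with convex weights. By Theorem 2, $\lceil k/\varepsilon\rceil$ classifiers suffice. By Theorem 3, doing so with $\lambda k$ classifiers is NP-hard for every fixed $\lambda<1/\varepsilon$.

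In the hard datasets, the best ensemble is about $k$ times better than each of its members. When the gain $R^2/M_k$ is bounded, (\ref{eq:additive}) gives the much smaller factor $1+O(1/K)$.

\subsection{Answers to the questions}

\noindent Question 1: How close can an efficient method get under majority voting?

Within $2-1/k$ in squared distance, and within no constant below $2$ unless $\mathrm{P}=\mathrm{NP}$. In the distance $ed$, the threshold is $\sqrt2$.

\medskip\noindent Question 2: Does the answer change for weighted majority voting?

For convex weights the threshold is the same. The formula of Corollary 2.1 predicts the best performance within this factor, and no efficiently computable formula has a better constant unless $\mathrm{P}=\mathrm{NP}$.

\medskip\noindent Question 3: How much does it help to keep more classifiers?

With convex weights, a budget of $\lambda k$ gives the threshold $1+1/\lambda$. The same holds for majority voting when repeated votes are allowed.

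\medskip\noindent Question 4: What changes when weights may be negative?

The size needed to match the best $k$ classifiers efficiently is governed by the condition number. In the worst case it lies between $\Omega(k\kappa/\log^2\kappa)$, by Theorem 4, and $O(k\kappa)$, by \cite{AS21}.

\section{Conclusions}

We have strengthened the two NP-hardness theorems of Wu and Ding to an exact approximation threshold for majority voting and for convex weights, with the full trade-off between size and error. For unrestricted weights, we have shown under $\mathrm{P}\ne\mathrm{NP}$ that a nearly linear dependence on the condition number is necessary.

Some questions remain. The reduction of \cite{LMW26} loses no logarithm, and we do not know how to remove the factor $\log^2\kappa$ without their hypothesis. We have not determined the threshold for majority voting when the subset may have any size. Finally, our results are worst-case statements about Euclidean distance on a given dataset. We have run no experiments, and the accuracy of the two algorithms on unseen data is left for future study.

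\end{document}
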